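# Sharp error thresholds for solving inclusion and equilibrium problems in the Hilbert space ℓ²

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which computational errors are compatible with convergence. Suppose that the $n$th evaluation of a nonexpansive mapping $T$ with a fixed point returns only a point $y_n$ with $\|y_n-Tx_n\|\le\sigma_n\|y_n-x_n\|+\delta_n$, where $\sigma_n\in(0,1)$ and $\delta_n\ge0$ are given. In an infinite-dimensional separable Hilbert space, a deterministic algorithm that always converges strongly to the viscosity solution exists if and only if, along some subsequence, $\delta_n\to0$ and $\sigma_n$ stays away from $1$. For common fixed points of two or more mappings, each evaluated in this way, the exact condition is $\liminf(\sigma_n+\delta_n)=0$. When the relevant condition fails, no deterministic algorithm guarantees even weak convergence to a solution. Applications to inclusion, equilibrium, minimization and feasibility problems are given.

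**Keywords:** equilibrium problem; splitting algorithm; viscosity approximation; relative error; strong convergence

## 1 Introduction

Splitting algorithms solve a monotone inclusion by repeated evaluation of resolvents and forward steps [1]. These evaluations are often numerical problems in their own right, so a convergence theorem has to say how accurately they must be carried out.

Building on the anchoring idea of Halpern [2] and the viscosity method of Moudafi [3], Bin Dehaish, Latif, Bakodah and Qin [4] studied the process

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\qquad y_n=T_{s_n}J_{r_n}(x_n-r_nAx_n+e_n).\tag{1.1}$$

Here $f$ is a contraction, $A$ is inverse-strongly monotone, and $J_r$ and $T_s$ are the resolvents of a maximal monotone operator $B$ and of a bifunction $F$. Under $\sum\|e_n\|<\infty$ and conditions on the parameters, they obtained strong convergence to the *viscosity solution* $q=P_\Omega f(q)$, where $\Omega=(A+B)^{-1}(0)\cap EP(F)$.

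Summability goes back to Rockafellar [5], who used both an absolute and a relative error criterion. For a mapping $T$, the two combine into

$$\|y_n-Tx_n\|\le\sigma_n\|y_n-x_n\|+\delta_n.\tag{1.2}$$

Much later work relaxes his requirements. Boikanyo and Moroşanu [6] allow absolute errors that tend to zero, with suitably adapted parameters. Le, Mordukhovich and Théra [7] obtain approximate solutions under bounded errors. Solodov and Svaiter [8, 9] showed that a constant relative tolerance can make the proximal point algorithm diverge, and they restored convergence, including strong convergence, by projection steps; see also [10]. Their methods need more than $y_n$: the inner solver must supply a point in the graph of the operator, or of an enlargement, which defines a half-space containing all solutions.

Without such a certificate, constant relative errors are classical for gradients [11], and lower bounds on rates have recently been found [12]. For $\mu$-strongly monotone, $L$-Lipschitz equations, the extragradient analysis of [13] permits relative errors of order $\sqrt{\mu/L}$.

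Our aim is to find the weakest conditions in (1.2) under which *any* algorithm can converge. We prove the following.

- For one nonexpansive mapping with a fixed point, such as the whole splitting step in (1.1) with fixed $r$ and $s$, a single algorithm converges strongly whenever $\limsup\sigma_n<1$ and $\sum\delta_n^2<\infty$. In a separable space it can be made to converge to the exact viscosity solution (Theorem 3.1).
- In an infinite-dimensional separable space, we characterize all tolerances $\sigma_n\in(0,1)$, $\delta_n\ge0$ that admit a convergent deterministic algorithm (Theorem 3.5). For $\delta_n=0$, the condition is $\liminf\sigma_n<1$ for one mapping and $\liminf\sigma_n=0$ for two or more. It is the same for weak convergence to some solution as for strong convergence to the viscosity solution.

Thus the errors may be 99% of the whole splitting step. If they are instead measured against the steps of the two subproblems separately, no fixed positive percentage is safe, even when one subproblem is a single known linear equation.

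Several tools are borrowed. The inner loop is a mean value iteration in the sense of Mann [14], with the weights of a discrete fractional derivative [15]; see [16] for fractional gradient flows. Its analysis uses a multiplier of Zames-Falb type [17]. The outer loop rests on Mosco convergence [18], and the negative result uses the resisting oracle idea of Nemirovsky and Yudin [19]. Our algorithm is designed to settle solvability. It stores its past, and no claim of efficiency is made.

Section 2 fixes the model and proves the estimate for the inner loop. Section 3 contains the convergence theorem and its converse. Section 4 treats proximal steps, inexact gradients and affine feasibility problems.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_K$ for the metric projection onto a closed convex set $K$, $d(x,K)$ for the distance to $K$, and $\operatorname{Fix}(T)$ for the fixed point set of $T$.

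We use the following standard facts [22].

- If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex, and $I-T$ is monotone and $2$-Lipschitz.
- If finitely many nonexpansive mappings have a common fixed point, then the fixed points of their average are exactly their common fixed points.
- If $\varphi:H\to\mathbb R$ is convex and $\nabla\varphi$ is nonexpansive, then $\nabla\varphi$ and $I-\nabla\varphi$ are firmly nonexpansive.
- The firmly nonexpansive mappings on $H$ are exactly the resolvents of maximal monotone operators.

Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. Let $B$ be maximal monotone and put $J_r=(I+rB)^{-1}$. For $0<r\le2\alpha$, the mapping $J_r(I-rA)$ is nonexpansive and its fixed point set is $(A+B)^{-1}(0)$.

Let $F:C\times C\to\mathbb R$ satisfy the conditions of [20]:

(A1) $F(x,x)=0$;

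(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. For $s>0$ and $x\in H$, there is a unique $z=T_sx\in C$ with $F(z,y)+\frac1s\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_s$ is firmly nonexpansive, and $\operatorname{Fix}(T_s)=EP(F)$ [20, 21].

**Lemma 2.1** *Let $0<r\le2\alpha$, $s>0$ and $\Omega=(A+B)^{-1}(0)\cap EP(F)\ne\emptyset$. Then $T=T_sJ_r(I-rA):C\to C$ is nonexpansive and $\operatorname{Fix}(T)=\Omega$.*

*Proof* Only $\operatorname{Fix}(T)\subset\Omega$ needs proof. Let $x=Tx$, $z=J_r(x-rAx)$ and $p\in\Omega$. Firm nonexpansiveness of $T_s$ gives

$$\|x-p\|^2\le\|z-p\|^2-\|x-z\|^2\le\|x-p\|^2-\|x-z\|^2.$$

Hence $z=x$ and $T_sx=x$. □

**Definition 2.2** Let $T_1,\dots,T_m:C\to C$ be unknown mappings. At step $n$, an *algorithm* chooses a query $x_n\in C$, receives an answer $y_{n,l}\in C$ for each $T_l$, and produces an output $z_n\in H$. Queries and outputs are arbitrary functions of the answers already received. These functions may depend on $C$, $f$, $\{\sigma_n\}$ and $\{\delta_n\}$. An answer is *admissible* if

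$$\|y_{n,l}-T_lx_n\|\le\sigma_n\|y_{n,l}-x_n\|+\delta_n,$$

and *strictly admissible* if the inequality is strict.

No continuity, computability or memory restriction is imposed. Algorithms are deterministic, except in Theorem 4.3.

We next describe the inner loop. For $\theta\in(0,1)$, write

$$(1-\zeta)^\theta=1-\sum_{j\ge1}w_j\zeta^j.$$

Then $w_1=\theta$, $w_j>0$ and $\sum w_j=1$. The binomial series gives

$$\lambda_i:=1-\sum_{j=1}^iw_j=\prod_{j=1}^i\Big(1-\frac\theta j\Big)\le(i+1)^{-\theta},\qquad i\ge0.\tag{2.1}$$

The coefficients of $(1-\zeta)^{-\theta}$ are positive, and for $N\ge1$ those of degree at most $N$ have sum

$$\prod_{j=1}^N\Big(1+\frac\theta j\Big)\le(3N)^\theta.\tag{2.2}$$

Given an anchor $v\in C$, the *inner loop* with parameters $(\theta,N)$ is

$$x_0=v,\qquad x_{i+1}=\lambda_{i+1}v+\sum_{j=2}^{i+1}w_jx_{i+1-j}+\theta y_i,\qquad 0\le i<N.\tag{2.3}$$

Here $y_i\in C$ is the computed value of $Tx_i$, and the numbering is local to the loop. Each $x_{i+1}$ is a convex combination of points of $C$. Compared with (1.1), the term $\beta_nx_n$ is replaced by a weighted sum over the whole past.

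Bold letters denote elements of the Hilbert space $H^{N+1}$, indexed by $0,\dots,N$.

**Lemma 2.3** *Let $0<\theta\le\frac14$. Suppose that $\langle\mathbf a_i,\mathbf u_i\rangle\ge0$ and $\langle\mathbf a_i-\mathbf a_j,\mathbf u_i-\mathbf u_j\rangle\ge0$ for all $i,j$. Put $\mathbf b_i=\mathbf u_i-\sum_{j=1}^iw_j\mathbf u_{i-j}$. Then*

$$\langle\mathbf a,\mathbf b\rangle\ge-3\theta\|\mathbf a\|\|\mathbf b\|.$$

*Proof* Extend the three sequences by zero to $\ell^2(\mathbb Z;H)$. Let $(Z\mathbf u)_i=\mathbf u_{i-1}$ and $L=\sum_{j\ge1}w_j(I-Z^j)$. Then $L\mathbf u$ agrees with $\mathbf b$ at all indices $i\le N$, and $L^*\mathbf u$ vanishes at all $i>N$. By the hypotheses,

$$\langle\mathbf a,\mathbf b+L^*\mathbf u\rangle=\langle\mathbf a,(L+L^*)\mathbf u\rangle=\sum_jw_j\big\langle(I-Z^j)\mathbf a,(I-Z^j)\mathbf u\big\rangle\ge0.\tag{2.4}$$

The Fourier symbol of $L$ is $(1-\zeta)^\theta$ on $|\zeta|=1$, and its argument lies in $[-\theta\pi/2,\theta\pi/2]$. Put $M=\|L\mathbf u\|$. Parseval's identity yields $\|L^*\mathbf u\|=M$ and

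$$\langle\mathbf b,L^*\mathbf u\rangle=\langle L\mathbf u,L^*\mathbf u\rangle\ge M^2\cos\theta\pi.$$

Hence $M\cos\theta\pi\le\|\mathbf b\|\le M$, and

$$\|L^*\mathbf u-\mathbf b\|^2\le2(1-\cos\theta\pi)M^2\le\theta^2\pi^2M^2\le2\theta^2\pi^2\|\mathbf b\|^2.$$

So $\|L^*\mathbf u-\mathbf b\|\le6\theta\|\mathbf b\|$, and the assertion follows from (2.4). □

**Lemma 2.4** *Let $T:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}(T)\ne\emptyset$. Suppose that in (2.3)*

$$\|y_i-Tx_i\|\le\sigma\|y_i-x_i\|+\delta_i,\qquad\Big(\sum_{i<N}\delta_i^2\Big)^{1/2}\le\Delta.$$

*Assume that $0<\theta\le\frac14$, $\rho:=\sigma+\theta<1$ and $\chi:=\sqrt{1-\rho^2}-\frac{34\theta}{1-\rho}>0$. Put*

$$K=\frac{3^\theta}{\chi}\sqrt{\frac{N+1}{(1-2\theta)N}},\qquad E=K\,d(v,\Omega)+2\Delta N^{-1/4}.$$

*Then*

$$\frac1N\sum_{i<N}\|x_i-v\|^2\le E^2,\qquad\frac1N\sum_{i<N}\|x_i-Tx_i\|^2\le\Big(\frac{3E}{\theta N^\theta}\Big)^2.\tag{2.5}$$

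*Proof* Let $p=P_\Omega v$. Now let $Z$ be the truncated shift on $H^{N+1}$, with $(Z\mathbf u)_0=0$. Powers of $I-Z$ are defined by their binomial series. Put

$$\mathbf u_i=x_i-p,\qquad\mathbf a_i=x_i-Tx_i,\qquad\mathbf h_i=\lambda_i(v-p),\qquad\mathbf g_0=0,\qquad\mathbf g_{i+1}=x_i-y_i.$$

Set $\mathbf a'=Z\mathbf a$ and $\mathbf b=(I-Z)^\theta\mathbf u$. Then (2.3) and the error bound give

$$\mathbf b=\mathbf h-\theta\mathbf g,\qquad\|\mathbf a'-\mathbf g\|\le\sigma\|\mathbf g\|+\Delta.\tag{2.6}$$

The mapping $I-T$ is $2$-Lipschitz and vanishes at $p$. The coefficients of $(1-\zeta)^{1-\theta}$ have absolute sum $2$. Therefore

$$\|\mathbf a-\mathbf a'\|\le2\|(I-Z)\mathbf u\|=2\|(I-Z)^{1-\theta}\mathbf b\|\le4\|\mathbf b\|.$$

Since $I-T$ is monotone, Lemma 2.3 applies. It follows that

$$-\langle\mathbf a',\mathbf b\rangle\le3\theta\|\mathbf a\|\|\mathbf b\|+4\|\mathbf b\|^2\le3\theta\|\mathbf a'\|\|\mathbf b\|+7\|\mathbf b\|^2.\tag{2.7}$$

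We claim that

$$\theta\|\mathbf g\|\le\Theta:=\|\mathbf h\|/\chi+\Delta.\tag{2.8}$$

As $\chi\le1$, we may assume $\theta\|\mathbf g\|>\max\{\|\mathbf h\|,\Delta\}$. Then (2.6) gives $\|\mathbf b\|\le2\theta\|\mathbf g\|$ and $\|\mathbf a'-\mathbf g\|\le\rho\|\mathbf g\|$. Hence $\|\mathbf a'\|\ge(1-\rho)\|\mathbf g\|>0$ and

$$2\langle\mathbf a',\mathbf g\rangle\ge\|\mathbf a'\|^2+(1-\rho^2)\|\mathbf g\|^2\ge2\sqrt{1-\rho^2}\,\|\mathbf a'\|\|\mathbf g\|.$$

Using (2.6) and (2.7), we obtain

$$\theta\sqrt{1-\rho^2}\,\|\mathbf a'\|\|\mathbf g\|\le\langle\mathbf a',\mathbf h-\mathbf b\rangle\le\|\mathbf a'\|\|\mathbf h\|+6\theta^2\|\mathbf a'\|\|\mathbf g\|+28\theta^2\|\mathbf g\|^2.$$

Division by $\|\mathbf a'\|$ gives $\chi\theta\|\mathbf g\|\le\|\mathbf h\|$, which proves (2.8).

By (2.1), $\|\mathbf h\|^2\le d(v,\Omega)^2(N+1)^{1-2\theta}/(1-2\theta)$. Consequently $(3N)^\theta\Theta\le E\sqrt N$.

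The operator $(I-Z)^\theta$ maps the constant sequence $v-p$ to $\mathbf h$. Hence $(x_i-v)_i=-\theta(I-Z)^{-\theta}\mathbf g$. By (2.2) and (2.8), this sequence has norm at most $E\sqrt N$. Finally,

$$\|\mathbf a'\|\le2\|\mathbf g\|+\Delta\le\frac{3\Theta}{\theta}\le\frac{3E\sqrt N}{\theta N^\theta}.$$

These two bounds give (2.5). □

## 3 Main results

Lemma 2.4 produces approximate solutions whose distance from the anchor is controlled by $d(v,\Omega)$. To make them converge, we revisit a growing list of anchors.

**Algorithm A** Choose $q_0\in C$, a contraction $f:C\to C$, and any sequence $\{d_k\}\subset C$ of trial points. Keep a list $v_1,v_2,\dots$, initially consisting of $v_1=q_0$. At stage $k=1,2,\dots$, put $\theta_k=1/(4\sqrt k)$ and $N_k=2^k$, and do the following.

1. For each $j\le k$ with $\|v_j-q_0\|\le k$, run (2.3) with anchor $v_j$ and parameters $(\theta_k,N_k)$. Let $z_{k,j}$ be the mean of $x_0,\dots,x_{N_k-1}$.
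2. Let $Q_k$ be the convex hull of these means, and put $q_k=P_{Q_k}f(q_{k-1})$.
3. Append to the list $d_k$, $f(v_k)$, the midpoints $(v_j+v_k)/2$ for $j\le k$, and the means from step 1.

The list has at least $k$ entries at stage $k$, and $j=1$ always qualifies in step 1. Step 2 is a quadratic program in at most $k$ variables. The algorithm does not use the tolerances.

**Theorem 3.1** *Let $T:C\to C$ be nonexpansive with $\Omega=\operatorname{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction. Suppose that the $n$th evaluation made by Algorithm A returns a point $y_n\in C$ satisfying (1.2), where*

$$\sigma:=\limsup_{n\to\infty}\sigma_n<1,\qquad\sum_{n=1}^\infty\delta_n^2<\infty.$$

(i) *The sequence $\{q_k\}$ converges strongly to a point $q\in\Omega$, and*

$$\langle f(q)-q,p-q\rangle\le\sigma\|f(q)-q\|\|p-q\|,\qquad\forall p\in\Omega.\tag{3.1}$$

(ii) *If $\{d_k\}$ is dense in $C$, then $q=P_\Omega f(q)$, and $P_{Q_k}x\to P_\Omega x$ for every $x\in H$.*

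*Proof* Let $D$ be the closure of the full list $\{v_j:j\ge1\}$. By step 3, $D$ is a closed convex subset of $C$, it contains every $d_k$ and every $Q_k$, and $f(D)\subset D$. Put $\Omega'=\Omega\cap D$ and $\tau=\sqrt{1-\sigma^2}$.

All evaluations of stage $k$ have index $n\ge k$. For large $k$, Lemma 2.4 therefore applies to each run of that stage, with relative tolerance $\sup_{n\ge k}\sigma_n$ and with $\Delta^2=\sum_n\delta_n^2$. The corresponding constants $K=K_k$ tend to $1/\tau$.

First, we show that if $u_k\in Q_k$, then every weak cluster point $\bar u$ of $\{u_k\}$ lies in $\Omega'$. Fix $x\in C$. Monotonicity gives

$$\langle x-Tx,x_i-x\rangle\le\langle x_i-Tx_i,x_i-x\rangle.$$

Averaging over one run and using (2.5), we get

$$\langle x-Tx,z_{k,j}-x\rangle\le\frac{3E}{\theta_kN_k^{\theta_k}}\big(E+\|v_j-x\|\big).$$

Both $E$ and $\|v_j-x\|$ are $O(k)$, uniformly over the anchors used. Since $N_k^{\theta_k}=2^{\sqrt k/4}$, the right side tends to zero uniformly in $j$. Passing to convex combinations and then to the weak limit yields

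$$\langle x-Tx,\bar u-x\rangle\le0,\qquad\forall x\in C.$$

Also $\bar u\in D$, since $D$ is weakly closed. Take $x=\bar u+t(T\bar u-\bar u)$, divide by $t$, and let $t\downarrow0$. This gives $T\bar u=\bar u$.

Next, the first estimate in (2.5) shows that

$$\limsup_{k\to\infty}d(v,Q_k)\le d(v,\Omega)/\tau\tag{3.2}$$

for every $v=v_j$. Distance functions are $1$-Lipschitz, so (3.2) holds for all $v\in D$. Taking a weak cluster point of the bounded sequence $\{P_{Q_k}v\}$, we see that $\Omega'\ne\emptyset$ and

$$d(v,\Omega')\le d(v,\Omega)/\tau,\qquad\forall v\in D.\tag{3.3}$$

Now fix $x\in H$, and put $p=P_{\Omega'}x$ and $u_k=P_{Q_k}x$. By (3.2), $d(p,Q_k)\to0$, so $\limsup\|u_k-x\|\le\|p-x\|$. Every weak cluster point of $\{u_k\}$ lies in $\Omega'$ and within distance $\|p-x\|$ of $x$. It must therefore equal $p$. Weak convergence together with the bound on the norms gives

$$P_{Q_k}x\to P_{\Omega'}x\quad\text{strongly}.\tag{3.4}$$

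Let $q$ be the fixed point of the contraction $P_{\Omega'}f$, and let $\kappa<1$ be a Lipschitz constant of $f$. Then

$$\|q_k-q\|\le\kappa\|q_{k-1}-q\|+\|P_{Q_k}f(q)-q\|.$$

The last term tends to zero by (3.4), so $q_k\to q$. If $\{d_k\}$ is dense in $C$, then $\Omega'=\Omega$. This proves (ii).

It remains to prove (3.1). Put $w=f(q)-q$, and let $p\in\Omega$ satisfy $\langle w,p-q\rangle>0$. Set $\mu=\langle w,p-q\rangle/\|p-q\|^2$. For small $t>0$, the point $v=q+tw$ lies in $D$ and satisfies $P_{\Omega'}v=q$, while $q+t\mu(p-q)\in\Omega$. Thus (3.3) gives $\tau\|w\|\le\|w-\mu(p-q)\|$. Squaring, we find

$$(1-\sigma^2)\|w\|^2\le\|w\|^2-\frac{\langle w,p-q\rangle^2}{\|p-q\|^2},$$

which is (3.1). □

**Corollary 3.2** *Let $A,B,F,r,s$ and $\Omega$ be as in Lemma 2.1. Run Algorithm A with*

$$y_n=T_sJ_r(x_n-rAx_n+e_n),\qquad\|e_n\|\le\sigma\|y_n-x_n\|+\delta_n,$$

*where $0\le\sigma<1$ and $\sum\delta_n^2<\infty$. Then $\{q_k\}$ converges strongly to a point $q\in(A+B)^{-1}(0)\cap EP(F)$ satisfying (3.1). If $\{d_k\}$ is dense in $C$, or if $\sigma=0$, then $q=P_\Omega f(q)$.*

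*Proof* The mapping $T$ of Lemma 2.1 satisfies $\|y_n-Tx_n\|\le\|e_n\|$, so Theorem 3.1 applies. For $\sigma=0$, (3.1) characterizes $q=P_\Omega f(q)$. □

The process (1.1) itself tolerates no constant $\sigma>0$ in (1.2), as a rotation example in the spirit of [8] shows. In $\mathbb C=\mathbb R^2$, take $A=0$, $F=0$, $f=0$, $r_n=1$ and $Bx=\mathrm itx$, where $0<t<\sigma$. The answer

$$y=x-(1+\mathrm i\sigma)(x-J_1x)$$

satisfies (1.2). It equals $cx$, where $\operatorname{Re}c=1+t(\sigma-t)/(1+t^2)>1$. If $x_1\ne0$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\liminf\gamma_n>0$, with positive coefficients, then $|x_n|\to\infty$.

The next result shows that exact selection requires separability, and that the constant in (3.1) is optimal without it.

**Proposition 3.3** *Let $H$ be nonseparable, $C=H$, $f=0$, $\sigma_n=\sigma\in(0,1)$ and $\delta_n=0$. No algorithm guarantees weak convergence to a fixed point satisfying (3.1) with a constant $\sigma'\in[0,\sigma)$, even when $T$ is the projection onto a hyperplane.*

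*Proof* Put $\tau=\sqrt{1-\sigma^2}$ and fix a unit vector $e$. Answer every query $x$ by $y=x+(\tau^{-1}-\langle x,e\rangle)e$. Choose a unit vector $h$ orthogonal to $e$ and to all the resulting queries and outputs. Let

$$\Omega=\{x:\langle x,\tau e+\sigma h\rangle=1\}.$$

Each answer lies in $\Omega$ and satisfies $\|y-P_\Omega x\|=\sigma\|y-x\|$, so it is admissible for $T=P_\Omega$. A weak limit $q\in\Omega$ of the outputs is orthogonal to $h$, whence $\|q\|\ge1/\tau$. On the other hand, (3.1) with $\sigma'$ and $p=\tau e+\sigma h$ gives

$$1=\|p\|^2\ge\|q\|^2-2\sigma'\|q\|\|p-q\|+\|p-q\|^2\ge(1-\sigma'^2)\|q\|^2.$$

This is a contradiction. □

We now turn to necessity. Consider the conditions

(C1) there is a subsequence with $\sup_i\sigma_{n_i}<1$ and $\delta_{n_i}\to0$;

(C2) $\liminf_{n\to\infty}(\sigma_n+\delta_n)=0$.

**Theorem 3.4** *Let $H$ be infinite-dimensional and separable, $C=H$, $\sigma_n\in(0,1)$ and $\delta_n\ge0$. Fix a unit vector $g$, known to the algorithm. Let $\mathcal T$ be the class of mappings $T=I-\nabla\varphi$, where $\varphi$ is convex, has a nonexpansive gradient, and has a global minimizer in $g^\perp$ of norm at most $2$.*

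(i) *If (C1) fails, no algorithm converges weakly to a point of $\operatorname{Fix}(T)$ for all $T\in\mathcal T$ and all admissible answers.*

(ii) *If (C2) fails, no algorithm converges weakly to a point of $\operatorname{Fix}(T)\cap g^\perp$ for all $T\in\mathcal T$ and all admissible answers.*

*Proof* Suppose that such an algorithm exists. We impose a constraint that drives its output to one side, relax that constraint in a direction the algorithm has not examined, and then impose the opposite constraint.

*Constants.* We need numbers $\rho_k,\eta_k>0$ and integers $m_k$ such that

$$\text{for each }n\ge m_k,\qquad\sigma_n>\frac{\rho_k}{\sqrt{1+\rho_k^2}}\quad\text{or}\quad\delta_n\ge\eta_k.\tag{3.5}$$

In case (i), put $\Lambda=0$ and $\rho_k=2^{k+1}$. Suitable $\eta_k$ and $m_k$ exist because (C1) fails. In case (ii), choose $c>0$ with $\sigma_n+\delta_n\ge2c$ for all large $n$, and put $\Lambda=1/c$ and $\rho_k=\eta_k=c$.

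Choose $e,h_0$ so that $e,g,h_0$ are orthonormal. All answers will be taken from a fixed countable dense set $Y\subset H$. Only countably many queries can then occur, so there is $\xi\in(0,1)$ with $\langle x,h_0\rangle\ne\xi$ for every possible query $x$.

*The functions.* Let $\psi(t)=\min\{1,\max\{t,0\}\}$ and $\Psi(t)=\int_0^t\psi$. The function $\Psi$ is convex and nonnegative, and it vanishes exactly on $(-\infty,0]$. Put $\nu_k=(-1)^ke+\Lambda2^kg$, and define

$$\begin{aligned}
\varphi_0(x)&=\tfrac14(\langle x,h_0\rangle-\xi)^2,\\
\tilde\varphi_k(x)&=\varphi_{k-1}(x)+\varepsilon_k\Psi(1-\langle x,\nu_k\rangle),\\
\varphi_k(x)&=\varphi_{k-1}(x)+\varepsilon_k\Psi(1-\langle x,\nu_k+2^kh_k\rangle).
\end{aligned}$$

The vectors $h_k$ will be chosen so that $e,g,h_0,h_1,\dots$ are orthonormal. The number $b_k=\|\nu_k+2^kh_k\|\ge1$ does not depend on this choice. The weights $\varepsilon_k>0$ will satisfy

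$$\varepsilon_kb_k^2\le2^{-k-1},\qquad2^k\varepsilon_k\le\eta_k.\tag{3.6}$$

The term added at stage $k$, in either version, has a gradient that is bounded by $\varepsilon_kb_k$ and is $\varepsilon_kb_k^2$-Lipschitz. Hence all these functions, and $\varphi_\infty=\lim\varphi_k$, are nonnegative and convex with nonexpansive gradients. Moreover, $\nabla\varphi_k\to\nabla\varphi_\infty$ uniformly.

Put $p_k=(-1)^ke+\sum_{1\le j<k}2^{1-j}h_j$. Then $\|p_k\|^2\le7/3$ and

$$\langle p_k,\nu_k\rangle=1,\qquad\langle p_k,\nu_j+2^jh_j\rangle\ge1\quad(1\le j<k).\tag{3.7}$$

Thus $\tilde\varphi_k$ vanishes at $\xi h_0+p_k$. Likewise, $\varphi_\infty$ vanishes at $\xi h_0+\sum_{j\ge1}2^{-j}h_j$. So $I-\nabla\tilde\varphi_k$ and $I-\nabla\varphi_\infty$ belong to $\mathcal T$.

Every minimizer $x$ of $\tilde\varphi_k$ satisfies $\langle x,\nu_k\rangle\ge1$. In both cases, every point $x$ of the target set for $I-\nabla\tilde\varphi_k$ therefore satisfies

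$$(-1)^k\langle x,e\rangle\ge1.\tag{3.8}$$

*Answers that fit two functions.* For a possible query $x$, write

$$a:=\nabla\tilde\varphi_k(x)=\tfrac12(\langle x,h_0\rangle-\xi)h_0-\sum_{1\le j<k}c_j(\nu_j+2^jh_j)-c_k\nu_k,$$

where $0\le c_j\le\varepsilon_j$. The choice of $\xi$ ensures that $a\ne0$. By (3.7),

$$c_k\le-\langle a,p_k\rangle\le2\|a\|.$$

Also $\Lambda2^kc_k\le-\langle a,g\rangle\le\|a\|$. Hence $2^kc_k\le\rho_k\|a\|$ in both cases. If $h_k\perp x$, then $\nabla\varphi_k(x)=a+w$, where $w=-2^kc_kh_k$ satisfies

$$w\perp a,\qquad\|w\|\le\min\{\rho_k\|a\|,\eta_k\}.\tag{3.9}$$

For $n\ge m_k$, we claim that some $y\in Y$ satisfies

$$\|y-(x-a-w)\|<\sigma_n\|y-x\|+\delta_n\quad\text{for all }w\text{ as in (3.9)}.\tag{3.10}$$

Under the first alternative in (3.5), try $y=x-(1+\rho_k^2)a$. The left side is at most $\rho_k\sqrt{1+\rho_k^2}\,\|a\|$, and the right side is at least $\sigma_n(1+\rho_k^2)\|a\|$. Under the second alternative, try $y=x-a$. The left side is at most $\delta_n$, and the right side is $\sigma_n\|a\|+\delta_n$. In each case there is a positive margin independent of $w$, so a nearby point of $Y$ works.

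*The construction.* Say that an answer *fits* $\varphi$ if it is strictly admissible for $I-\nabla\varphi$. Answer the first $n_0=m_1$ queries by points of $Y$ that fit $\varphi_0$. This is possible because $\sigma_n>0$ and $\nabla\varphi_0(x_n)\ne0$.

Suppose that $n_{k-1}\ge m_k$ answers have been given and that all of them fit $\varphi_{k-1}$. Choose $\varepsilon_k$ satisfying (3.6), with $\varepsilon_kb_k$ smaller than each of their finitely many margins. These answers then fit $\tilde\varphi_k$. They also fit $\varphi_k$ for every permitted choice of $h_k$.

Answer subsequent queries according to (3.10). If we did so forever, all answers would fit $\tilde\varphi_k$, as one sees by taking $w=0$. By the assumed convergence and (3.8), there is therefore a time $n_k>\max\{n_{k-1},m_{k+1}\}$ with

$$(-1)^k\langle z_{n_k},e\rangle>\tfrac12.\tag{3.11}$$

Stop at that time. Choose a unit vector $h_k$ orthogonal to $e,g,h_0,\dots,h_{k-1}$ and to all queries so far. By (3.9) and (3.10), all $n_k$ answers fit $\varphi_k$, and the induction continues.

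In the resulting infinite run, each answer fits $\varphi_k$ for all large $k$. It is therefore admissible for $I-\nabla\varphi_\infty\in\mathcal T$. By (3.11), the outputs do not converge weakly. This is a contradiction. □

Combining the two theorems gives the characterization.

**Theorem 3.5** *Let $H$ be infinite-dimensional and separable, $C=H$, $\sigma_n\in(0,1)$ and $\delta_n\ge0$. Fix $m\ge1$ and a contraction $f$ on $H$. Consider all nonexpansive mappings $T_1,\dots,T_m$ with $\Omega=\bigcap_l\operatorname{Fix}(T_l)\ne\emptyset$, and all admissible answers. The following are equivalent.*

(a) *Some algorithm always converges strongly to $q=P_\Omega f(q)$.*

(b) *Some algorithm always converges weakly to a point of $\Omega$.*

(c) *Condition (C1) holds if $m=1$, and condition (C2) holds if $m\ge2$.*

*Proof* Clearly (a) implies (b). Theorem 3.4 shows that (b) implies (c). For $m\ge2$, take $T_2=\dots=T_m=P_{g^\perp}$ with exact answers.

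Assume (c), and fix a dense sequence $\{d_k\}$. If $m=1$, thin the subsequence in (C1) so that $\sum\delta_{n_i}^2<\infty$. Run Algorithm A using only the steps $n_i$, and always output the latest $q_k$. Theorem 3.1 gives (a).

If $m\ge2$, let $T=\frac1m\sum_lT_l$, so that $\operatorname{Fix}(T)=\Omega$. To supply the $i$th value $Tx$ requested by Algorithm A, repeat the query $x$ until

$$\sigma_n\max_l\|y_{n,l}-x\|+\delta_n\le2^{-i}.$$

This happens after finitely many steps by (C2), since $\|y_{n,l}-x\|\le(\|T_lx-x\|+\delta_n)/(1-\sigma_n)$. The mean of the $m$ answers is then within $2^{-i}$ of $Tx$, and Theorem 3.1 again gives (a). □

Both counterexamples belong to the setting of [4], with $A=\nabla\varphi$, $B=0$, $F=0$ and $r=1$. For Theorem 3.4(i), the equilibrium problem is posed on $H$. For Theorem 3.4(ii), it is posed on $g^\perp$, so its resolvent $T_s=P_{g^\perp}$ is known exactly.

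## 4 Applications

In this section $H$ is infinite-dimensional and separable. We begin with Rockafellar's relative criterion.

**Theorem 4.1** *Fix $r>0$ and $\{\sigma_n\}\subset(0,1)$. Suppose that an unknown maximal monotone operator $B$ with a zero is accessible only through answers satisfying*

$$\|y_n-J_rx_n\|\le\sigma_n\|y_n-x_n\|.$$

*If $\liminf\sigma_n<1$, some algorithm always converges strongly to the zero of least norm. If $\sigma_n\to1$, no algorithm always converges weakly to a zero.*

*Proof* Apply Theorem 3.5 with $m=1$ and $f=0$ for the first assertion. For the second, each $T\in\mathcal T$ is firmly nonexpansive. It therefore equals $J_r$ for the maximal monotone operator $B=(T^{-1}-I)/r$, and Theorem 3.4(i) applies. □

Next we consider Polyak's model of inexact gradients [11].

**Theorem 4.2** *Let $\{\sigma_n\}\subset(0,1)$. Suppose that an unknown convex function $\varphi$, with a nonexpansive gradient and a minimizer, is accessible only through vectors $\tilde a_n$ satisfying*

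$$\|\tilde a_n-\nabla\varphi(x_n)\|\le\sigma_n\|\nabla\varphi(x_n)\|.$$

(i) *An algorithm that always converges to a minimizer exists if and only if $\liminf\sigma_n<1$.*

(ii) *Suppose that a given hyperplane $g^\perp$ contains a global minimizer. An algorithm that always converges to a minimizer in $g^\perp$ exists if and only if $\liminf\sigma_n=0$.*

*Both statements hold for weak and for strong convergence.*

*Proof* Put $a=\nabla\varphi(x_n)$, $T=I-\nabla\varphi$ and $y_n=x_n-\tilde a_n/(1-\sigma_n^2)$. The stated error bound and (1.2) with $\delta_n=0$ are both equivalent to

$$\|\tilde a_n\|^2-2\langle\tilde a_n,a\rangle+(1-\sigma_n^2)\|a\|^2\le0.$$

Now apply Theorems 3.4 and 3.5. □

Finally, the obstruction for common solutions already occurs for two affine subspaces, and there randomization does not remove it. A *randomized algorithm* is one whose queries and outputs are jointly measurable functions of the answers and a random seed.

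**Theorem 4.3** *Let $\sigma\in(0,1)$. There is a closed affine subspace $M\subset H$ with the following property. Suppose that $M$ is known, while a closed affine subspace $W$ meeting $M$ is accessible only through answers satisfying*

$$\|y_n-P_Wx_n\|\le\sigma\|y_n-x_n\|.$$

*Then no randomized algorithm guarantees almost sure weak convergence to a point of $M\cap W$.*

*Proof* Identify $H$ with $\ell^2\oplus(\ell^2\oplus\ell^2)\oplus\mathbb R$, and write $x=(u,w,t)$. For $\omega\in\{0,1\}^{\mathbb N}$, define an isometry $U_\omega:\ell^2\to\ell^2\oplus\ell^2$ as follows. Its first component lists, in order, the coordinates $u_i$ with $\omega_i=0$. Its second lists those with $\omega_i=1$. A finite list is padded with zeros.

With $b=(2^{-j})_{j\ge1}$ and $\xi\in(0,1)$, put

$$M=\{(u,((1-s)b,sb),t):u\in\ell^2,\ s,t\in\mathbb R\},\qquad W_\omega=\{(u,\tfrac\sigma2U_\omega u,\xi):u\in\ell^2\}.$$

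Let $S(x)$ be twice the first coordinate of the second component of $w$. This is a bounded linear functional, and $S=s$ on $M$.

At least one symbol occurs infinitely often in $\omega$, so $M\cap W_\omega\ne\emptyset$. Since $b$ has infinite support, $S=0$ on this intersection if $\omega$ is eventually $0$, and $S=1$ on it if $\omega$ is eventually $1$.

For a query $x=(u,w,t)$, let $y^0=(u,\frac\sigma2U_\omega u,\xi)\in W_\omega$. The vector $P_{W_\omega}x-y^0$ is the projection of $x-y^0$ onto the direction space of $W_\omega$. As $x-y^0$ has first component zero,

$$\|y^0-P_{W_\omega}x\|\le\tfrac\sigma2\|y^0-x\|.$$

If $t=\xi$, answer $y^0$. Otherwise answer

$$y=\big(u,\tfrac\sigma2U_\omega u^{(l)},2^{-l}\lfloor2^l\xi\rfloor\big).\tag{4.1}$$

Here $u^{(l)}$ keeps the first $l$ coordinates of $u$, and $l$ is the least positive integer with $\|u-u^{(l)}\|+2^{-l}\le\frac\sigma4|t-\xi|$. Then $\|y-y^0\|\le\frac\sigma4\|y^0-x\|$, so

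$$\|y-P_{W_\omega}x\|\le\tfrac{3\sigma}4\|y^0-x\|\le\sigma\|y-x\|.$$

Thus all answers are admissible.

Given the query, an answer of the form (4.1) is specified by a label from a countable set: the integer $l$, the bits $\omega_1,\dots,\omega_l$, and a dyadic rational. Each finite string of labels determines the last coordinate of the next query as a random variable, without reference to $\xi$. Choose $\xi$ to be an atom of none of these countably many variables. For almost every seed, the case $t=\xi$ then occurs for no $\omega$. For such a seed, each output $z_n$ is a locally constant function of $\omega$.

Let $\psi$ be the clipping function from the proof of Theorem 3.4. By dominated convergence, the functions

$$\Phi_n(\omega)=\mathbb E\,\psi(S(z_n))$$

are continuous on $\{0,1\}^{\mathbb N}$. If the algorithm had the stated guarantee, they would converge pointwise. The limit would equal $0$ on the dense set of sequences that are eventually $0$, and $1$ on the dense set of those that are eventually $1$. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity. □

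The projection $P_W$ is the resolvent of the normal cone to $W$ for every parameter $r$. Hence varying the resolvent parameters, as in (1.1), cannot avoid Theorem 4.3.
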